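# Exact Synthesis of Recursive Processes by Fragments of the μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimura, Togashi and Shiratori synthesize a finite-state process from an enumeration of its properties in $\mathcal L_d$, the μ-calculus without $\vee$ and $\mu$. Their limit is guaranteed to have every $\mathcal L_d$ property of the target, but not to lack the others. From the same input we obtain a limit with exactly the $\mathcal L_d$ properties of the target, and with the fewest possible states. Each intermediate output satisfies the facts read and is computed in time polynomial in their total length. Intermediate outputs may carry Boolean parameters. Over at least two actions, polynomial time becomes impossible if the parameters are forbidden or if $\vee$ is added. Over such alphabets we also settle exact synthesis for every fragment given by a set of operators: it is possible if and only if the fragment has both $\wedge$ and $\nu$, or its logical preorder is symmetric.

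**key words** μ-calculus, CCS, process algebra, inductive inference, positive data

## 1 Introduction

Inductive inference asks how a finite description of an object can be recovered from an unending supply of information about it. Gold [10] formalized the question as identification in the limit. Angluin [3] characterized when it can be solved from positive information alone.

In process algebra [16], the objects are nondeterministic systems, and the natural information about them consists of modal formulae. An inference algorithm then turns a growing list of requirements into a sequence of executable designs. Togashi and Kimura [21] gave such an algorithm for basic processes and Hennessy–Milner logic.

Kimura, Togashi and Shiratori [12] treated recursive processes, using the fragment $\mathcal L_d$ of the μ-calculus without $\vee$ and $\mu$. Every output of their algorithm satisfies the facts read so far. Their main theorem (Theorem 24) states that, for a target $p$, the outputs converge to some $p'$ with $p\le_d p'$: every $\mathcal L_d$ property of $p$ holds in $p'$. They left open the removal of the restriction on operators and the complexity of synthesis. The algorithm was developed further in [13], and extended to a wider class of formulae in [14].

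The guarantee $p\le_d p'$ is one-sided. For the target $a.a.\mathbf 0+a.b.\mathbf 0$ it allows a limit that can also deadlock after $a$ (Lemma 6). For a logic closed under negation this problem does not arise, and Gold's method of enumeration already finds an equivalent process. In $\mathcal L_d$, however, no fact ever refutes the wrong limit. As far as we know, neither two-sided convergence nor polynomial update time has been obtained for $\mathcal L_d$.

This paper proves the following for finite-state targets over a finite alphabet of at least two actions.

1. From $\mathcal L_d$ facts, one algorithm converges to a smallest process $p'$ with both $p\le_d p'$ and $p'\le_d p$. Every output satisfies the facts read and takes time polynomial in their length. Outputs before the limit may use Boolean parameters (Corollary 15).
2. For every set of operators of the μ-calculus, we determine whether such exact convergence is possible. Our algorithm achieves it whenever it is (Theorems 14 and 16).
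3. An algorithm for $\mathcal L_d$ whose outputs satisfy the facts read cannot be exact if it revises only refuted outputs. It cannot run in polynomial time if its outputs list their states explicitly, or if $\vee$ is added (Theorems 17 and 18).

Several ingredients are borrowed. Characteristic formulae defined by greatest fixed points appear in [20, 2]. Comparing a set of states with one state, to handle the absence of disjunction, is due to Kurtonina and de Rijke [15]. Our certificates are tell-tales in the sense of [3], and spreading a slow search over many inputs is discussed by Pitt [17]. Lemma 10 adapts the tableau construction for description logics [19]. The diagonal argument in Theorem 16 is Gold's, and Theorem 18(2) is in the spirit of [18]. Ten Cate and Koudijs [5] classify modal fragments for the converse problem of determining a formula from its models.

Section 2 introduces processes and fragments and studies their preorders. Section 3 gives the algorithm and proves its validity. Section 4 proves the impossibility results, and Section 5 concludes.

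## 2 Preliminaries

### 2.1 Algebraic Processes

Fix a finite alphabet $\mathcal A$ containing two distinct actions $a,b$. The letter $\alpha$ ranges over $\mathcal A$.

**Definition 1** A *process* is a finite labeled transition system over $\mathcal A$ with an initial state. It is in *plain form* if it is given by one equation $c_i\stackrel{\rm def}=\sum\alpha.c_j$ for each state. It is in *linear form* if it is given by an initial Boolean vector and one equation
$$c(\vec\beta)\stackrel{\rm def}=\sum_j \textbf{if } G_j(\vec\beta)\textbf{ then }\alpha_j.c(U_j(\vec\beta)),$$
where $G_j$ is a Boolean expression and $U_j$ is a vector of such expressions. □

Plain forms describe the recursive processes of [12]. A linear form is a definition in value-passing CCS [16]. Its states are Boolean vectors, and the successors of a state are computable in polynomial time.

We identify a state with the process that starts there. We use $\mathbf 0$, $\alpha.p$ and $p+q$ as in CCS; prefix and sum create a fresh initial state. The one-state process with a loop for every action is called $\mathrm{RUN}$.

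### 2.2 μ-calculus

Formulae are given by
$$f::=T\mid F\mid x\mid f\wedge f\mid f\vee f\mid\langle\alpha\rangle f\mid[\alpha]f\mid\mu x.f\mid\nu x.f$$
with the usual semantics. A formula without $\mu$ and $\nu$ is *modal*. We say that $f$ *entails* $g$ if every process satisfying $f$ satisfies $g$.

**Definition 2** A *signature* is a set $O\subseteq\{T,F,\wedge,\vee,\Diamond,\Box,\mu,\nu\}$ that contains $T$ if it contains $\nu$, and $F$ if it contains $\mu$. Here $\Diamond$ stands for all $\langle\alpha\rangle$, and $\Box$ for all $[\alpha]$. The closed formulae over $O$ form $\mathcal L_O$, and those true in $p$ form $\mathcal L_O(p)$. We write $p\le_Oq$, $p<_Oq$ and $p\sim_Oq$ when $\mathcal L_O(p)$ is contained in, properly contained in, and equal to $\mathcal L_O(q)$, respectively. □

The condition on signatures loses nothing, since $\nu x.x\equiv T$ and $\mu x.x\equiv F$. The fragment $\mathcal L_d$ has signature $d=\{T,F,\wedge,\Diamond,\Box,\nu\}$. Put $H=\{T,F,\wedge,\vee,\Diamond,\Box\}$. For $H\subseteq O$, the relation $\sim_O$ is strong equivalence [11].

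We recall the evaluation game. Its positions are pairs of a state and an occurrence of a subformula. Verifier moves at $\vee$ and $\langle\alpha\rangle$, and Refuter at $\wedge$ and $[\alpha]$. Play passes from a binder to its body, and from a variable to its binder. Verifier wins at $T$ and loses at $F$, and a player who cannot move loses. Verifier wins an infinite play if the outermost variable visited infinitely often is bound by $\nu$.

**Proposition 3** The following are known for closed formulae $f$.

1. $p\models f$ iff Verifier wins from $(p,f)$. She has one positional strategy that wins from all her winning positions [6].
2. For plain $p$, the relation $p\models f$ is decidable in quasi-polynomial time [4], and in polynomial time if $f$ lacks $\mu$ or lacks $\nu$ [8].
3. In time $2^{|f|^{O(1)}}$ one can decide whether $f$ is satisfiable and, if so, construct a finite model [7, 9]. In particular, entailment is decidable. □

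**Lemma 4** For $f\in\mathcal L_O$ and $N\ge1$ there is a modal $f^N\in\mathcal L_O$ that agrees with $f$ on all processes with at most $N$ states. If $f$ has no $\nu$, then $f^N$ entails $f$. Consequently, $p\le_Oq$ holds as soon as $q$ satisfies the modal formulae of $\mathcal L_O(p)$.

**proof** Working from the inside, replace each $\mu x.g$ by the $N$-th iterate of $g$ on $F$, and each $\nu x.g$ by the $N$-th iterate on $T$. On $N$ states these iterations stabilize within $N$ steps. On any process, the iterates on $F$ lie below the least fixed point. For the last claim, take $N$ at least the number of states of $p$ and of $q$. □

For an eventually constant sequence of processes, define the *comb*
$$C(u_0,u_1,\dots)=b.u_0+a.C(u_1,u_2,\dots).$$
It has finitely many states.

**Lemma 5**

1. If $u\le_Ov$, then $\alpha.u+r\le_O\alpha.v+r$.
2. If $u_i\le_Ov_i$ for all $i$, then $C(u_0,u_1,\dots)\le_OC(v_0,v_1,\dots)$. The inequality is strict if $u_i<_Ov_i$ for some $i$.

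**proof** Both inequalities follow from Lemma 4 by induction on modal formulae, carried out in 2 for all sequences at once.

For strictness, let $g\in\mathcal L_O$ hold in $v_i$ and fail in $u_i$. Then $O$ contains a modality, since otherwise $g$ would have the same value in all processes. A comb has exactly one $a$-successor and one $b$-successor. So $\langle a\rangle^i\langle b\rangle g$ and $[a]^i[b]g$ both separate the two combs, and one of them is in $\mathcal L_O$. □

We shall use the processes
$$e_0=a.\mathbf 0+a.(a.\mathbf 0+b.\mathbf 0),\qquad e_1=a.a.\mathbf 0+a.b.\mathbf 0,\qquad e=e_0+e_1,$$
and the formulae
$$D_0=\langle a\rangle(\langle a\rangle T\wedge\langle b\rangle T),\qquad D_1=\langle a\rangle(\langle a\rangle T\wedge[b]F).$$
The formula $D_i$ holds in $e_i$ and $e$, and fails in $e_{1-i}$.

**Lemma 6** If $\vee\notin O$, then $e_0\le_Oe$ and $e_1\le_Oe$.

**proof** A modal formula without $\vee$ is a conjunction of constants, diamonds and boxes. Diamonds true in $e_i$ remain true in $e$, and boxes for actions other than $a$ are vacuous.

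It remains to consider a modal $g$ without $\vee$ that holds in both $a$-successors of $e_i$. These two successors share no action, so $g$ has no diamond conjunct. Between them they can perform both $a$ and $b$, so each conjunct $[a]h$ or $[b]h$ of $g$ has $\mathbf 0\models h$. Hence $g$ holds in all four $a$-successors of $e$. □

**Lemma 7**

1. If $F\notin O$ or $\Box\notin O$, then $p\le_O\mathrm{RUN}$ for all $p$. If $\Diamond\notin O$, then $p\le_O\mathbf 0$ for all $p$.
2. The relation $\le_O$ is symmetric exactly in the following two cases.
   - (i) $O$ contains neither $\{T,\Diamond\}$ nor $\{F,\Box\}$. Then all processes are $\sim_O$-equivalent.
   - (ii) $O$ contains $\{T,F,\Diamond,\Box\}$, and both or neither of $\wedge,\vee$.

**proof** By Lemma 4 we need only consider modal formulae.

1\. By induction, $\mathrm{RUN}$ satisfies every formula without $F$ and every satisfiable formula without $\Box$. Likewise $\mathbf 0$ satisfies every satisfiable formula without $\Diamond$.

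2\. Consider case (i). With no modality, all formulae are constant. With only $\Diamond$, all are equivalent to $F$, and with only $\Box$, all are equivalent to $T$. With both, there are no closed modal formulae. In case (ii), the modal formulae are closed under negation up to equivalence, which gives symmetry.

Now suppose neither case holds. Replacing every operator by its dual reverses $\le_O$ and preserves (i) and (ii). If $\{T,F,\Diamond,\Box\}\not\subseteq O$, we may therefore assume that $T,\Diamond\in O$ and that $F$ or $\Box$ is missing. Then $\mathbf 0<_O\mathrm{RUN}$, by 1 and the formula $\langle a\rangle T$. Otherwise we may assume $\wedge\in O$ and $\vee\notin O$. Then $e_1<_Oe$, by Lemma 6 and the formula $D_0$. □

**Lemma 8** Let $\wedge,\nu\in O$. From a process $p$ one can compute $\chi_p\in\mathcal L_O$ such that, for all $q$, we have $q\models\chi_p$ iff $p\le_Oq$.

**proof** For a set $P$ of states of $p$, let $P\alpha$ be the set of $\alpha$-successors of its members. Call $R\subseteq P\alpha$ an *$\alpha$-choice* for $P$ if every member of $P$ has an $\alpha$-successor in $R$. Take a variable $x_P$ for each $P$, and put
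$$E_P=\bigwedge_\alpha\ \bigwedge_{R\ \alpha\text{-choice for }P}\langle\alpha\rangle x_R\ \wedge\ \bigwedge_\alpha[\alpha]x_{P\alpha}.$$
Omit the diamonds if $\Diamond\notin O$ and the boxes if $\Box\notin O$. An empty conjunction is $T$. Consider the equations
$$x_P=\begin{cases}F&\text{if }P=\emptyset\text{ and }F\in O,\\ \bigvee_{s\in P}E_{\{s\}}&\text{if }P\ne\emptyset\text{ and }\vee\in O,\\ E_P&\text{otherwise.}\end{cases}$$
Eliminating the variables one at a time with $\nu$ (Bekić's principle) expresses the greatest solution by formulae $\chi_P\in\mathcal L_O$. In $p$, the assignment $x_P\mapsto P$ is a post-fixed point. So every member of $P$ satisfies $\chi_P$.

We claim that if a modal $f\in\mathcal L_O$ holds throughout $P$, then $\chi_P$ entails $f$. The proof is by induction on $f$, for all $P$ at once.

If the first equation applies to $P$, the claim is trivial. This covers $f=F$. If the second applies, then $\chi_P\equiv\bigvee_{s\in P}\chi_{\{s\}}$, so we may assume that $P$ is a singleton. Thus we may assume that $\chi_P$ is equivalent to $E_P$ with the $\chi_R$ substituted for the $x_R$, and that $|P|\le1$ if $\vee\in O$.

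- The cases $T$ and $f_1\wedge f_2$ are immediate.
- If $f=f_1\vee f_2$, then $|P|\le1$, so one disjunct holds throughout $P$.
- If $f=\langle\alpha\rangle g$, then $R=\{s\in P\alpha\mid s\models g\}$ is an $\alpha$-choice. So $\chi_P$ entails $\langle\alpha\rangle\chi_R$, which entails $f$ by induction.
- If $f=[\alpha]g$, then $g$ holds throughout $P\alpha$. So $\chi_P$ entails $[\alpha]\chi_{P\alpha}$, which entails $f$.

Put $\chi_p=\chi_{\{p\}}$. If $q\models\chi_p$, the claim and Lemma 4 give $p\le_Oq$. The converse holds because $\chi_p\in\mathcal L_O(p)$. □

## 3 Synthesis algorithm for a recursive process

### 3.1 Enumeration of facts

**Definition 9** An *enumeration of facts* of $p$ in $\mathcal L_O$ is a sequence $A_1,A_2,\dots$ of members of $\mathcal L_O(p)\cup\{T\}$ such that every member of $\mathcal L_O(p)$ is entailed by some $A_1\wedge\dots\wedge A_j$.

A synthesis algorithm outputs a process after each fact. It is *consistent* if its $k$-th output always satisfies $A_1,\dots,A_k$. □

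Any list of all of $\mathcal L_O(p)$ qualifies, in any order. In particular, the $\mathcal L_d$ formulae of an enumeration in the sense of [12] qualify. The formula $T$ serves as a pause.

Call $O$ *admissible* if $\wedge,\nu\in O$ or $\le_O$ is symmetric. Lemma 7 makes this a simple test on the operators.

### 3.2 Synthesis algorithm

The algorithm has two parts. A slow search looks for processes that the facts prove to lie below the target. Whenever the search has no usable candidate, a direct construction supplies a model of the facts. This construction needs no satisfiability test and no backtracking.

**Lemma 10** From a closed formula $f$ without $\vee$ one can compute, in polynomial time, a process $M(f)$ in linear form such that $M(f)\models f$ whenever $f$ is satisfiable.

**proof** Regard the occurrences of subformulae of $f$ as nodes. Draw edges from a conjunction to its conjuncts, from a binder to its body, and from a variable to its binder. Let $\mathrm{cl}(S)$ be the set of nodes reachable from $S$, including $S$ itself.

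The states of $M(f)$ are sets of nodes, and the initial state is $\mathrm{cl}(\{f\})$. Each node $\langle\alpha\rangle g\in S$ *generates* the transition
$$S\xrightarrow{\alpha}\mathrm{cl}\bigl(\{g\}\cup\{h\mid[\alpha]h\in S\}\bigr).$$

To write this in linear form, use one parameter per node and one summand per node $\langle\alpha\rangle g$, guarded by the parameter of that node. The new parameter of a node $g'$ is true if $g'\in\mathrm{cl}(\{g\})$. Otherwise it is the disjunction of the parameters of those $[\alpha]h$ for which $g'\in\mathrm{cl}(\{h\})$. This takes polynomial time.

Suppose $p\models f$. Let $W$ be Verifier's winning region in the game on $p$, and let $\sigma$ be her strategy from Proposition 3. The set $W$ is closed under moves of $\sigma$, moves of Refuter and forced moves. As $f$ has no $\vee$, the inclusion $\{s\}\times S\subseteq W$ implies $\{s\}\times\mathrm{cl}(S)\subseteq W$.

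In the game on $M(f)$, let Verifier play at $(S,\langle\alpha\rangle g)$ the transition generated by that node. Every position $(S,g)$ reached has $g\in S$, so she can always move.

Along a play we maintain a state $s$ of $p$ with $\{s\}\times S\subseteq W$, starting with the initial state. Suppose the play takes a transition $S\xrightarrow\alpha S'$. Choose a node $\langle\alpha\rangle g\in S$ generating it, taking the current node if the move is Verifier's. Let $s'$ be the successor that $\sigma$ selects at $(s,\langle\alpha\rangle g)$. Then $(s',g)\in W$, and $(s',h)\in W$ for every $[\alpha]h\in S$. Hence $\{s'\}\times S'\subseteq W$.

Replacing each $S$ by its $s$ yields a play on $p$ that follows $\sigma$ and visits the same nodes. So the play on $M(f)$ never reaches $F$, and Verifier wins it if it is infinite. She also wins if it ends at $T$ or with Refuter unable to move. Thus $M(f)\models f$. □

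List all plain processes as $q_1,q_2,\dots$, ordered by number of states and then lexicographically.

**Algorithm 11 (Synthesis algorithm for an admissible signature $O$)**

*Input:* An enumeration of facts $A_1,A_2,\dots$.

*Output:* A sequence of processes.

A Turing machine *Search* reads the facts in order and prints processes, which we call *certified*. If $\le_O$ is symmetric, it prints $q_1,q_2,\dots$. Otherwise it runs through all pairs $(i,j)$, and prints $q_i$ if $A_1\wedge\dots\wedge A_j$ entails $\chi_{q_i}$.

Step $k$ is as follows.

1. Read $A_k$, and advance *Search* by one machine move.
2. Check each process certified so far against $A_1,\dots,A_k$. If some satisfy them all, output the earliest of these in the list $q_1,q_2,\dots$.
3. Otherwise put $f=A_1\wedge\dots\wedge A_k$ and output
   - (a) $M(f)$, if $\vee\notin O$;
   - (b) a model of $f$ from Proposition 3(3), if $H\subseteq O$;
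   - (c) one of $\mathrm{RUN}$ and $\mathbf 0$ that satisfies $f$, in the remaining cases. □

**Theorem 12** Let $O$ be admissible. Every step of Algorithm 11 terminates, and the algorithm is consistent. Let $m$ be the total length of $A_1,\dots,A_k$.

1. If $H\not\subseteq O$, step $k$ takes time polynomial in $m$, apart from polynomially many tests $q\models A_i$ on plain processes of size $O(m)$. The whole step takes polynomial time if $O$ lacks $\mu$ or lacks $\nu$, and quasi-polynomial time otherwise.
2. If $H\subseteq O$, step $k$ takes time $2^{m^{O(1)}}$.

**proof** *Search* is well defined by Lemma 8 and Proposition 3. In $k$ moves it reads no fact beyond $A_k$ and prints at most $k\le m$ symbols. So line 2 makes at most $k^2$ tests, on processes of size at most $k$. Any output from line 2 satisfies the facts.

The target satisfies $f$. Hence (a) is correct by Lemma 10, and (b) by Proposition 3. In (c) we have $\vee\in O$ and $H\not\subseteq O$, which excludes case (ii) of Lemma 7. In case (i) of that lemma, every process satisfies $f$. Otherwise $\le_O$ is not symmetric, so $\wedge,\nu,T\in O$, and one of $F,\Box,\Diamond$ is missing. Lemma 7(1) then shows that $\mathrm{RUN}$ or $\mathbf 0$ satisfies $f$.

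The time bounds follow from Lemma 10 and Proposition 3. □

The preprint [23] announces polynomial bounds for parity games. These would make all of case 1 polynomial, but we do not rely on them.

**Definition 13** A sequence of outputs *converges in the limit* to $p'$ if all but finitely many of them are $p'$. An algorithm is *exact* for $\mathcal L_O$ if, for every process $p$ and every enumeration of its facts, the outputs converge to some $p'\sim_Op$. □

**Theorem 14** For every admissible $O$, Algorithm 11 is exact. Its limit is a plain process with the fewest states among all processes $\sim_O$-equivalent to the target. The limit does not depend on the enumeration.

**proof** Let $p$ be the target, and let $p^*$ be the first $q_i$ with $q_i\sim_Op$. It satisfies every fact. It is also eventually certified. This is clear if $\le_O$ is symmetric. Otherwise $\chi_{p^*}\in\mathcal L_O(p)$, so some initial segment of the enumeration entails $\chi_{p^*}$.

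Consider one of the finitely many $q$ listed before $p^*$. Then $q\not\sim_Op$, and there are two cases.

- Suppose $p\not\le_Oq$. Some member of $\mathcal L_O(p)$ fails in $q$, and an initial segment of the enumeration entails it. So $q$ fails the check in line 2 from some step on.
- Suppose $p<_Oq$. Then $\le_O$ is not symmetric, and $p\not\models\chi_q$ by Lemma 8. No facts of $p$ entail $\chi_q$, so $q$ is never certified.

Thus line 2 outputs $p^*$ from some step on. □

Taking $O=d$ gives the strengthening of Theorems 22 and 24 of [12].

**Corollary 15** On any enumeration of the $\mathcal L_d$ facts of a process $p$, Algorithm 11 is consistent, and each step takes time polynomial in the total length of the facts read. The outputs are in plain or linear form. They converge in the limit to a plain process $p'$ with the fewest states such that $p\le_dp'$ and $p'\le_dp$. □

No finer equivalence can be guaranteed, since $\sim_d$-equivalent targets have the same enumerations.

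## 4 Limits of synthesis

### 4.1 Convergence

The impossibility proofs in this section need only enumerations that list every fact of the target.

**Theorem 16** An exact synthesis algorithm for $\mathcal L_O$ exists if and only if $O$ is admissible.

**proof** One direction is Theorem 14. Suppose $O$ is not admissible, and choose $u<_Ov$. Let $p=C(v,v,\dots)$. Let $p_k$ be the comb with $u$ at position $k$ and $v$ elsewhere. By Lemma 5, $p_k<_Op$. We show that each $f\in\mathcal L_O(p)$ holds in all but finitely many $p_k$.

Suppose $\nu\notin O$. For large $N$, the modal formula $f^N$ holds in $p$ and entails $f$. Once $k$ exceeds its modal depth, $f^N$ holds in $p_k$ as well.

Suppose $\wedge\notin O$. Take combs $C(\vec s),C(\vec s\,'),C(\vec s\,'')$ with $s_i\in\{s_i',s_i''\}$ for all $i$. Every modal formula without $\wedge$ that holds in the first comb holds in one of the other two. This follows by induction:

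- constants and disjunctions are immediate;
- a modality for $a$ shifts all three sequences;
- a modality for $b$ inspects $s_0$, which is $s_0'$ or $s_0''$;
- any other modality has the same value in all combs.

Apply this to $p,p_k,p_l$ with $k\ne l$, and to $f^N$ with $N$ large enough for these three processes. It follows that $f$ fails in at most one $p_k$.

Now suppose an exact algorithm exists, and let $B_1,B_2,\dots$ list $\mathcal L_O(p)\cup\{T\}$. We build an input in stages. At stage $i$, append $B_i$, and choose $k$ such that $p_k$ satisfies the finite sequence built so far. Continue with a list of all facts of $p_k$ until the algorithm produces a new output equivalent to $p_k$. This must happen, by exactness on $p_k$.

All formulae supplied are facts of $p$. The result is an enumeration for $p$ on which infinitely many outputs are inequivalent to $p$, a contradiction. □

In particular, exact synthesis becomes impossible if either $\wedge$ or $\nu$ is removed from $\mathcal L_d$.

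Call an algorithm *conservative* if it keeps its output as long as that output satisfies the facts read. Gold's method outputs the first unrefuted $q_i$. For symmetric $\le_O$ it is exact, consistent and conservative, and its number of revisions is bounded in terms of the target. For $\mathcal L_d$ the situation is different.

**Theorem 17**

1. If $\le_O$ is not symmetric, there is a process $p$ such that every exact algorithm makes arbitrarily many revisions on suitable enumerations of the facts of $p$.
2. There is a satisfiable $f\in\mathcal L_d$ such that every process $q\models f$ has some $q'<_dq$ with $q'\models f$. Consequently, no exact algorithm for $\mathcal L_d$ is both consistent and conservative.

**proof** 1. Take $u<_Ov$ and $p=C(v,v,\dots)$. Let $r_k$ be the comb with $v$ at the positions below $k$ and $u$ elsewhere. Then $r_0<_Or_1<_O\dots<_Op$ by Lemma 5. For $k=0,\dots,n$ in turn, supply facts of $r_k$ until the output is equivalent to $r_k$. Then list all facts of $p$. This forces at least $n$ revisions.

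2\. Define $w\stackrel{\rm def}=b.e+a.(a.w+b.w)$, and let $\chi=\chi_w$ be given by Lemma 8 for $\mathcal L_d$. Put
$$h=\nu x.\bigl(\langle b\rangle\langle a\rangle\langle a\rangle T\ \wedge\ \langle a\rangle(\langle a\rangle x\wedge\langle b\rangle\chi)\ \wedge\ \langle a\rangle(\langle a\rangle\chi\wedge\langle b\rangle x)\bigr).$$
Then $w\models h$, because $\{w\}$ is a post-fixed point.

*Claim.* For every finite nonempty set $Z$ of models of $h$ there are $\varphi\in\mathcal L_d$ and a model $y\le_dw$ of $h$ such that $\varphi$ holds in $w$ and throughout $Z$, but fails in $y$.

We use induction on $|Z|$. Let $Z=\{z\}$. Since $\langle a\rangle\langle a\rangle T$ entails $D_0\vee D_1$, we have $z\models\langle b\rangle D_i$ for some $i$. Take
$$\varphi=\langle b\rangle D_i,\qquad y=b.e_{1-i}+a.(a.w+b.w).$$
Then $w\models\varphi$, $y\not\models\varphi$ and $y\models h$. Lemmas 5 and 6 give $y\le_dw$.

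If $|Z|>1$, partition $Z$ into nonempty sets $Z_1,Z_2$. Each member of $Z_1$ has an $a$-successor satisfying $\langle a\rangle h\wedge\langle b\rangle\chi$. Choose one witness of this $\langle a\rangle h$ for each member, and collect the witnesses in $Z_1'$. Define $Z_2'$ from $Z_2$ in the same way, using $\langle a\rangle\chi\wedge\langle b\rangle h$ and witnesses of $\langle b\rangle h$. Both sets are nonempty and smaller than $Z$, so induction gives $\varphi_1,y_1$ and $\varphi_2,y_2$. Put
$$\varphi=\langle a\rangle(\langle a\rangle\varphi_1\wedge\langle b\rangle\varphi_2),\qquad y=b.e+a.(a.y_1+b.w)+a.(a.w+b.y_2).$$
Both $\varphi_i$ hold in $w$, so $\chi$ entails both. Hence $\varphi$ holds in $w$ and throughout $Z$. It fails in $y$, since the first $a$-successor fails $\langle a\rangle\varphi_1$ and the second fails $\langle b\rangle\varphi_2$. Unfolding $h$ once gives $y\models h$, and Lemma 5 gives $y\le_dw$. This proves the claim.

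Let $f=\langle a\rangle\chi\wedge[a]h$, which holds in $a.w$. Given $q\models f$, apply the claim to the set of $a$-successors of $q$, and put $q'=q+a.y$. Then $q'\models f$. Some $a$-successor $z$ of $q$ satisfies $\chi$, so $y\le_dw\le_dz$. Therefore $q'\le_dq+a.z\sim_dq$. The inequality is strict, since $[a]\varphi$ holds in $q$ and fails in $q'$.

Finally, give $f$ as the first fact to a consistent and conservative algorithm, and let $q$ be its output. Continue with all facts of $q'$. None of them refutes $q$, so the algorithm converges to $q\not\sim_dq'$. □

### 4.2 Time

Let $m$ be the total length of the facts read, and $n$ the least number of states of a process satisfying them. Allowing time polynomial in $m+n$ lets an algorithm spend longer when the target must be large.

**Theorem 18** Consider a consistent algorithm for $\mathcal L_O$.

1. Let $H\subseteq O$, and allow outputs in linear form. The steps cannot take time polynomial in $m+n$ unless $\mathrm P=\mathrm{NP}$. If $O$ also contains $\mu$ or $\nu$, they cannot take time polynomial in $m$.
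2. Let $H\setminus\{\vee\}\subseteq O$, and require plain outputs. Then some steps take time $2^{\Omega(\sqrt m)}$. The steps cannot take time polynomial in $m+n$ unless $\mathrm P=\mathrm{NP}$.

**proof** 1. In a propositional CNF over $x_1,\dots,x_r$, replace each positive literal $x_i$ by $[a]^i\langle b\rangle T$, and each $\neg x_i$ by $[a]^i[b]F$. Add the conjuncts $[a]^i\langle a\rangle T$ for $0\le i<r$.

A satisfying assignment gives a model with $r+2$ states: an $a$-path $s_0,\dots,s_r$, with a $b$-transition from $s_i$ to $\mathbf 0$ iff $x_i$ is true. Conversely, in any model, follow any $a$-path of length $r$, and make $x_i$ true iff the $i$-th state after the initial one can perform $b$. This assignment satisfies the CNF, and it is computable in polynomial time from a linear form. Running the algorithm with a clock and checking the assignment would therefore decide SAT.

For the second assertion, we use that satisfiability is EXPTIME-complete for formulae with propositional letters, one action $a$, and only least or only greatest fixed points [1]. Replacing the $i$-th letter ($i\ge1$) by $\langle b\rangle^i\langle a\rangle T$, and its negation by $[b]^i[a]F$, preserves satisfiability in both directions.

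Take a language in $\mathrm{EXPTIME}\setminus\mathrm P$. From a word we can compute, in polynomial time, $f,f'\in\mathcal L_O$ such that $f$ is satisfiable iff the word is in the language, and $f'$ is satisfiable iff it is not. The formula
$$(\langle a\rangle f\wedge[b]F)\vee(\langle b\rangle f'\wedge[a]F)$$
is always satisfiable. Any model of it can perform $a$ iff the word is in the language. Polynomial-time synthesis would thus put the language in P.

2\. Let $G$ be a graph with vertex set $V$, with $N=|V|$, and with chromatic number $\kappa$. Let $t\ge1$, and number the pairs $(i,v)\in\{1,\dots,t\}\times V$ bijectively by $\ell(i,v)\in\{1,\dots,tN\}$. Put
$$I_{i,v}=\langle b\rangle^{\ell(i,v)}\langle a\rangle T\ \wedge\bigwedge_{u\text{ adjacent to }v}[b]^{\ell(i,u)}[a]F,\qquad B_{i,v}=[a]^{i-1}\langle a\rangle[a]^{t-i}I_{i,v}.$$
The facts $B_{i,v}$ have total length $O(t^2N^3)$.

A proper $\kappa$-colouring gives a model with $O(tN\kappa^t)$ states. Take the $\kappa$-ary tree of depth $t$ with $a$-edges. From the leaf $(\gamma_1,\dots,\gamma_t)$ start a $b$-path of length $tN$. Give the state at distance $\ell(i,v)$ on this path an $a$-transition to $\mathbf 0$ iff $v$ has colour $\gamma_i$. The diamond of $B_{i,v}$ is witnessed by choosing the colour of $v$ at level $i$.

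Conversely, take any model with $s$ states, and put $\rho=s^{1/t}$. For $(v_1,\dots,v_t)\in V^t$, follow an $a$-path whose $i$-th step witnesses the diamond of $B_{i,v_i}$. Its endpoint satisfies every $I_{i,v_i}$. At any one state and for each $i$, the vertices $v$ for which $I_{i,v}$ holds form an independent set. So $V^t$ is covered by $s$ products of $t$ independent sets. Counting the tuples in $U^t$ shows that every $U\subseteq V$ contains an independent set of size at least $|U|/\rho$.

If $G$ is a single edge, this gives $s\ge2^t$ with $m=O(t^2)$, which proves the first assertion.

For general $G$, repeatedly removing a largest independent set gives $\kappa\le\rho\ln N+1$. Suppose each step takes time at most $(m+n)^c$, with $c\ge2$ an integer. Choose $t=6c$ and run the algorithm on the $B_{i,v}$. This takes time polynomial in $N$, and the last output has $\rho=O(N^{1/2}\kappa^c)$.

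The number $K=\min(N,\rho\ln N+1)$ is at least $\kappa$. If $\kappa\ge N^{1/(4c)}$, then $K/\kappa\le N^{1-1/(4c)}$. Otherwise $K/\kappa=O(N^{3/4}\ln N)$, so the same bound holds for large $N$. But for every $\varepsilon>0$, approximating the chromatic number within $N^{1-\varepsilon}$ is NP-hard [22]. Hence $\mathrm P=\mathrm{NP}$. □

## 5 Conclusion

The facts used in [12] suffice to recover a finite-state target up to $\sim_d$, with the fewest states. With Boolean parameters in the intermediate outputs, this can be done consistently and in polynomial time per fact. The same algorithm is exact for every set of operators for which any algorithm is. This includes the full μ-calculus, where the limit is strongly equivalent to the target and superpolynomial update time is unavoidable for consistent algorithms.

The polynomial bound concerns each update, not the wait until convergence. For $\mathcal L_d$, Theorem 17 shows that even the number of revisions cannot be bounded in terms of the target. The classification uses two actions, and the case of a single action remains open.
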